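\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Risk}{\mathcal{R}}
\renewcommand{\abstractname}{Summary}

\title{Proving Fisher Consistency of Outcome Weighted Hamming Loss through Direct Comparison of Decision Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several drugs can be prescribed together, an individualized treatment rule has to choose a combination. Liang, Ye and Fu learn such a rule by minimizing a convex surrogate of outcome weighted Hamming loss. Their main theoretical result is that this procedure is Fisher consistent under a sign condition, which holds when treatment interactions are small. Their proof passes through conditional risks and the theory of classification calibration. In this paper, we give a shorter, self-contained proof of all three theorems that form this result. We shift the surrogate minimizer toward an arbitrary competing rule, and one convexity inequality shows that the competitor is no better. This step needs no conditioning, no pointwise minimization and no description of the optimal rule. Small interactions are handled by switching one treatment at a time.
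\end{abstract}

\section{Introduction}

Patients with chronic diseases often take several medications at once, and the best combination differs from one patient to the next. For two treatment options, Zhao et al.\ \cite{Zhao} showed that an individualized treatment rule can be learned by weighted classification. With $K$ drugs there are $2^K$ combinations, which soon become too many to treat as unrelated classes. Liang, Ye and Fu \cite{LYF} therefore score each drug separately, through an outcome weighted Hamming loss and its convex surrogates. Xu et al.\ \cite{Xu} later proposed a non-convex loss that tolerates interactions of any size.

The justification given in \cite{LYF} has three parts. A minimizer of the Hamming risk is an optimal rule under a sign condition. That condition holds when interactions are small. Finally, the sign of a surrogate minimizer minimizes the Hamming risk. The first part is a short calculation and the second takes two separate estimates. The third is reduced to the calibration theory of Bartlett, Jordan and McAuliffe \cite{BJM}, where most of its work is done.

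We prove all three parts without calling on any earlier theorem. The main simplification is in the third part, which becomes one displayed inequality followed by a derivative at zero. In the second part, one subtraction replaces both estimates. The first part was already short, and we obtain it from an identity that the third part needs anyway.

Section \ref{sec:review} fixes notation and reviews the existing proofs. Section \ref{sec:method} presents the two elementary facts that we use. Section \ref{sec:theory} states the theorems, and Section \ref{sec:discussion} discusses what has been simplified. The proofs are in the Appendix.

\section{Review}\label{sec:review}

This section describes the setting of \cite{LYF} and identifies the steps that a simpler proof should avoid.

A patient has covariates $X$, receives a combination $A\in\mathcal{A}=\{-1,1\}^K$, and has an outcome $R\ge 0$, where larger is better. The propensities $\pi_a=\Pr(A=a\mid X)$ are positive. Write
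\[
W=\frac{R}{\pi_A},\qquad Q_a=E[R\mid A=a,X],\qquad
\Delta_k=\sum_{a:\,a_k=1}Q_a-\sum_{a:\,a_k=-1}Q_a ,
\]
with each $Q_a$ finite. A \emph{rule} $D$ is a measurable function of $X$ with values in $\mathcal{A}$, and a \emph{score} $\tilde D$ is one with values in $\mathbb{R}^K$. We omit the argument $X$ throughout. For a convex function $\phi:\mathbb{R}\to\mathbb{R}$, the 0-1 risk, the Hamming risk and the surrogate risk are
\begin{align*}
\Risk(D)&=E\big[W I\{A\ne D\}\big],\\
\Risk_H(D)&=E\Big[\frac WK\sum_{k=1}^K I\{A_k\ne D_k\}\Big],\\
\Phi_H(\tilde D)&=E\Big[\frac WK\sum_{k=1}^K\phi(A_k\tilde D_k)\Big].
\end{align*}
Let $D^*$ be a rule that maximizes $Q_a$ over $a$. Since $\Risk(D)=E[\sum_aQ_a-Q_D]$, this rule minimizes $\Risk$. For ease of reading we take $E[W]<\infty$, which says that each fixed combination has a finite mean outcome. The last paragraph of the Appendix removes this assumption from the three theorems.

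On the multi-label side, Dembczy\'nski et al.\ \cite{Dem} compare the minimizers of the unweighted Hamming and 0-1 losses, and Gao and Zhou \cite{GZ} reduce surrogate consistency for Hamming loss to the binary case. Mao, Mohri and Zhong \cite{MMZ} make this reduction quantitative. On the binary side, the theory is due to Lin \cite{Lin}, Zhang \cite{Zhang}, and Bartlett, Jordan and McAuliffe \cite{BJM}. Versions with outcome weights are given by Zhou and Kosorok \cite{ZK} and, recently, by Wang \cite{Wang}.

These works all proceed through conditional risks. Even when that route is cut down to what \cite{LYF} needs, a complete proof of surrogate consistency has four steps:
\begin{enumerate}
\item Condition on $X$, to obtain for each $k$ a multiple of a function $\eta\phi(t)+(1-\eta)\phi(-t)$.
\item Show that a minimizer of $\Phi_H$ minimizes these functions almost surely. This requires choosing better scores in a measurable way.
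\item Show that, for $\eta\ne1/2$, no $t$ of the wrong sign and not $t=0$ either can be a minimizer.
\item Identify the minimizers of $\Risk_H$, allowing for ties, and match the two answers.
\end{enumerate}
Our proof keeps only one ingredient of the third step, namely a derivative at zero.

\section{Method}\label{sec:method}

Rather than computing the best rule at each value of $X$, we compare two given rules directly. This takes one identity and one inequality.

\subsection{Direction between two decision rules}

For rules $f$ and $D$, put $h=(D-f)/2$. Thus $h_k=0$ where the two rules agree on treatment $k$, and $h_k=D_k=-f_k$ where they disagree. Define two numbers,
\[
p=E\Big[\frac WK\sum_{k=1}^K I\{A_kh_k=1\}\Big],\qquad
q=E\Big[\frac WK\sum_{k=1}^K I\{A_kh_k=-1\}\Big].
\]
They are the total weights of the errors made by $f$ alone and by $D$ alone. The errors made by both rules cancel, so
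\begin{equation}\label{eq:diff}
\Risk_H(f)-\Risk_H(D)=p-q=\frac1K\sum_{k=1}^K E[WA_kh_k].
\end{equation}

\subsection{Shifting a score against its sign}

Every convex $\phi$ satisfies
\begin{equation}\label{eq:convex}
\phi(u+v)-\phi(u)\le\phi(v)-\phi(0)\qquad\text{whenever } uv\le0 .
\end{equation}
Indeed, $0=\lambda u+(1-\lambda)v$ for some $\lambda\in[0,1]$, and then $u+v=(1-\lambda)u+\lambda v$. Apply convexity at these two points and add.

Inequality \eqref{eq:convex} is the classical fact that a convex function has increasing increments. It says that moving a score against its own sign costs no more than making the same move from zero. Its right side does not contain $u$, so the unknown values of the surrogate minimizer will drop out.

\section{Theoretical result}\label{sec:theory}

Theorems \ref{thm1}--\ref{thm3} below are those of \cite{LYF}, with the same numbering. The first two connect the Hamming risk to the 0-1 risk, and the third connects the surrogate risk to the Hamming risk. Together they show that, under the condition of Theorem \ref{thm1} or Theorem \ref{thm2}, the sign of a surrogate minimizer is an optimal combination therapy.

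\subsection{Fisher consistency of Hamming loss}

\begin{theorem}[Consistency under the sign condition]\label{thm1}
If $D_k^*=\sign(\Delta_k)$ for every $k$, then each rule $f$ that minimizes $\Risk_H$ also minimizes $\Risk$.
\end{theorem}

Because $D_k^*=\pm1$, the hypothesis includes $\Delta_k\ne0$. It cannot be relaxed by declaring $\sign(0)$ to be $1$ or $-1$. For example, if $K=2$ and $Q_a=I\{a_1=a_2\}$, then $\Delta_1=\Delta_2=0$ and every rule minimizes $\Risk_H$. The combinations $(1,1)$ and $(-1,-1)$ are optimal, but $(1,-1)$ is not.

\begin{theorem}[Consistency under small interactions]\label{thm2}
Let
\[
Q_a=m+\sum_{k:\,a_k=1}T_{e_k}+r_a ,
\]
where the main effect $m$, the single-treatment effects $T_{e_k}$ and the interactions $r_a$ are functions of $X$. If $2\max_a|r_a|<\min_k|T_{e_k}|$ at every value of $X$, then each rule that minimizes $\Risk_H$ also minimizes $\Risk$.
\end{theorem}

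The proof uses the bound only to ensure that, for a given patient, adding treatment $k$ either always helps or always harms, whichever other treatments are taken. The conclusion therefore holds under that weaker condition. It covers, for instance, any model in which $Q_a$ is a strictly increasing function of an additive index with nonzero coefficients.

\subsection{Multi-label consistency of surrogate loss}

For a score $\tilde f$, the notation $f=\sign(\tilde f)$ stands for any rule with $f_k\tilde f_k\ge0$ for all $k$. Zero scores may thus be resolved arbitrarily.

\begin{theorem}[Consistency of the surrogate]\label{thm3}
Let $\phi$ be convex and differentiable at $0$, with $\phi'(0)<0$. If the score $\tilde f$ minimizes $\Phi_H$, then $f=\sign(\tilde f)$ minimizes $\Risk_H$.
\end{theorem}

As usual, the minimum $\Phi_H(\tilde f)$ is understood to be a real number. This is automatic when $E[W]<\infty$ and $\phi$ is bounded below, as are the exponential, hinge, least squares and logistic losses considered in \cite{LYF}.

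The same argument also applies to scores that are not exact minimizers. The following consequence is not needed for the three theorems.

\begin{corollary}[Excess risk]\label{cor}
Let $\phi$ be convex and $0<M=E[W]<\infty$. Take a score $\tilde f$ with finite surrogate risk, let $f=\sign(\tilde f)$, and for any rule $D$ put $\theta=\{\Risk_H(f)-\Risk_H(D)\}/M$. Then
\[
\Phi_H(\tilde f)-\inf_{\tilde D}\Phi_H(\tilde D)\ \ge\
M\sup_{t>0}\Big\{\phi(0)-\frac{1+\theta}2\phi(t)-\frac{1-\theta}2\phi(-t)\Big\}.
\]
\end{corollary}

For $\theta\ge0$, the right side equals $M\theta$ for the hinge loss and $M\theta^2$ for least squares. This is the outcome weighted Hamming form of the $\psi$-transform bound for convex losses in \cite{BJM}. See \cite{ZK,Wang} for related bounds with binary treatments.

\section{Conclusions and discussions}\label{sec:discussion}

We have derived the consistency theory of \cite{LYF} from \eqref{eq:diff}, \eqref{eq:convex} and a pairing of combinations. In Theorem \ref{thm3}, the two numbers $p$ and $q$ replace a family of optimization problems indexed by $X$ and $k$. No score has to be selected measurably, ties need no separate treatment, and the minimizers of $\Risk_H$ are never identified. In Theorem \ref{thm2}, the original proof compares the optimal combination with all the others and then bounds a sum over all $2^K$ combinations. Here both conclusions are read from the same difference, for either sign of the treatment effect.

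Several ingredients are borrowed. The display in the proof of Theorem \ref{thm1} is a weighted form of the standard excess risk formula for classification \cite[Chapter 2]{DGL}, and we claim nothing new for it. The pairing in Theorem \ref{thm2} reflects the familiar fact that a first-order Fourier coefficient on the cube is an average of discrete derivatives \cite[Chapter 2]{OD}. Differentiating $p\phi(t)+q\phi(-t)$ at zero is the calculation of \cite{Lin,BJM}, where it is applied to conditional probabilities. The view that thresholding a convex minimizer solves a binary problem, whose costs are the derivatives at the threshold, is well known in total variation and submodular minimization \cite{Cha,Bach}. What we add is the use of the shift $\tilde f+th$, together with \eqref{eq:convex}, to bypass conditional risks. We are not aware of this argument in the literature on surrogate losses.

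Like the original results, ours concern population risks minimized over all measurable functions. They give no guarantee for a neural network of fixed size. The shift argument also depends on convexity, so it does not cover the non-convex losses treated in \cite{Lin,Xu,Wang}.

\appendix
\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $D=D^*$ in \eqref{eq:diff}, so that $h_k=\sign(\Delta_k)I\{f_k\ne D_k^*\}$. Since $E[WA_k\mid X]=\sum_a a_kQ_a=\Delta_k$,
\[
0\ \ge\ \Risk_H(f)-\Risk_H(D^*)=\frac1K\sum_{k=1}^K E\big[|\Delta_k|\,I\{f_k\ne D^*_k\}\big].
\]
No $\Delta_k$ vanishes, so $f=D^*$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix $X$ and $k$. Split $\mathcal{A}$ into pairs $(a,b)$ that differ only in entry $k$, with $a_k=1$. In every pair,
\[
Q_a-Q_b=T_{e_k}+r_a-r_b
\]
is nonzero and has the sign of $T_{e_k}$, because $|r_a-r_b|<|T_{e_k}|$. The sum of these differences is $\Delta_k$, so $\Delta_k$ has that sign. The combination $D^*$ is the better member of its own pair, so $D^*_k$ has that sign too. Theorem \ref{thm1} now applies.
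\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $D$ be any rule, and let $t>0$. Since $h_k\in\{0,-f_k\}$, we have $\tilde f_kh_k\le0$. Apply \eqref{eq:convex} with $u=A_k\tilde f_k$ and $v=tA_kh_k\in\{t,0,-t\}$. Multiplying by $W/K$, summing over $k$ and taking expectations gives
\begin{equation}\label{eq:shift}
\Phi_H(\tilde f+th)-\Phi_H(\tilde f)\ \le\ p\{\phi(t)-\phi(0)\}+q\{\phi(-t)-\phi(0)\}.
\end{equation}
The left side is non-negative because $\tilde f$ is a minimizer. Dividing by $t$ and letting $t\downarrow0$ yields $0\le(p-q)\phi'(0)$. Hence $p\le q$, and $\Risk_H(f)\le\Risk_H(D)$ by \eqref{eq:diff}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Inequality \eqref{eq:shift} did not use minimality. Since $\phi(t)+\phi(-t)\ge2\phi(0)$, it remains true when $(M-p-q)/2\ge0$ is added to both $p$ and $q$. By \eqref{eq:diff}, the two coefficients become $M(1+\theta)/2$ and $M(1-\theta)/2$. Now bound $\Phi_H(\tilde f+th)$ below by $\inf\Phi_H$, change signs, and take the supremum over $t$.
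\end{proof}

\paragraph{Weights with infinite mean.}
Theorems \ref{thm1}--\ref{thm3} remain true if $E[W]=\infty$. We still have $\Risk_H(f)=c+p$ and $\Risk_H(D)=c+q$ in $[0,\infty]$, where $c$ is the weight of the common errors.

In Theorem \ref{thm1}, if $\Risk_H(f)=\infty$, then $\Risk\ge\Risk_H=\infty$ for every rule and there is nothing to prove. Otherwise $c$ and $p$ are finite. So is $q$, because conditioning on $X$ and using $\Delta_kh_k\ge0$ gives $q\le p$. Thus \eqref{eq:diff} holds, and the proofs of Theorems \ref{thm1} and \ref{thm2} stand.

In Theorem \ref{thm3}, replace $h$ by $hI\{\sum_aQ_a\le n\}$. The corresponding weights $p_n$ and $q_n$ are at most $n$, and the proof gives $p_n\le q_n$. Monotone convergence then gives $p\le q$.

\end{document}
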